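# Learning Rational Expectations: The General State Case

Claude

*Autonomous unpublished manuscript*

This paper asks whether traders who know nothing about their economy can learn rational expectations when private signals range over arbitrary Borel spaces. Prices are formed by an iterative adjustment process, and the exogenous data are stationary and absolutely regular (for example, independent). Traders review their forecasting rules at common dates, and revise them only when some rule is rejected by a fixed margin. The main result is that, almost surely, rejections cease and the expectations on which trades are made converge to those of an exact equilibrium in which traders condition on all quoted prices. The equilibrium may depend on the sample. For exchange economies no smoothness, genericity, or stability condition is needed. The result extends to bounded forecasts of future prices under discounting and continuity conditions. Errors at the preliminary stages are eventually within the margin, which may be arbitrarily small. No estimation scheme makes those errors vanish in every environment, even with known Cobb–Douglas preferences. *Journal of Economic Literature* Classification Numbers: C14, D51, D82, D83, D84.

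## 1. INTRODUCTION

A trader with rational expectations knows what prices imply about the future. If prices were exogenous and observations independent, he could always learn this, since regression functions can be estimated consistently without knowing the underlying distribution [17]. But prices depend on the estimates of all traders. Each improvement in an estimate changes the information that prices carry, and an arbitrarily small improvement can change it completely. The question is whether any method of learning succeeds in general despite this feedback.

Most convergence results restrict the economy. Bray [4] treats a normal asset market for a range of parameter values, and Blume and Easley [2] obtain local stability with finitely many states. Marcet and Sargent [13] allow private information and hidden state variables, as in Townsend's problem of forecasting the forecasts of others [18]. Their economies and forecasts are linear, and convergence requires the stability of an associated differential equation. Chen and White [5] allow nonparametric forecasts, again under stability conditions.

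The closest result is due to Jordan [12]. He uses the adjustment process of [11], in which a sequence of market clearing prices is quoted before any trade takes place, and traders revise their expectations after each quotation. He proves that the expectations of perfectly informed statisticians can be learned at every stage of this process. His assumptions are that signals are finite in number, that draws are independent, that prices satisfy a local Lipschitz condition, and that all traders use the same estimator. He leaves open the extension to infinitely many signals, the removal of the Lipschitz condition, and the effect of differences among traders' estimators.

The present paper proves a convergence theorem for the same process with none of these four assumptions. Signals may lie in any Borel spaces and may be serially dependent, provided they are absolutely regular. In an exchange economy the selection among Walrasian prices need only be measurable. Under a discounting condition, traders may also be forecasting bounded functions of future prices. Traders must share a calendar and one rule of conduct, which we call *inertia*: forecasting rules are revised only when the data reject one of them by a fixed positive tolerance. Each trader chooses his own tolerance and his own way of classifying the data.

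We show that only finitely many rejections ever occur. Any trader whose classification eventually distinguishes all observations is then within his tolerance of rational expectations at every stage. Moreover, the error in the expectation on which he actually trades converges to *zero*, although his tolerance stays fixed. This holds even if the other traders permanently ignore relevant information.

This conclusion differs from Jordan's in two respects. Expectations become rational for the prices actually quoted, so the limit may depend on the sample. Also, small errors may persist at the preliminary stages. Neither difference can be removed. With infinitely many signals no scheme always succeeds in Jordan's sense (Proposition 5.1). Nor does any scheme always make expectations asymptotically rational for the actual prices at both of the first two stages (Proposition 5.3).

The reasoning behind the main result is as follows. Once the rules for the earlier stages stop changing, the next stage presents an ordinary regression problem, so inertia makes its rules stop changing as well. This alone would permit an endless series of upsets at later and later stages. However, the settled stages generate increasing information, and the martingale convergence theorem implies that late stages add little to it. Beyond some stage, therefore, the first rule fitted to settled prices is already too accurate to be rejected.

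Several ingredients have precedents. Retaining a model until a test rejects it is the device of Foster and Young [8], which Norman [14] uses to show that agents can approximate rational expectations most of the time. Arguments based on increasing information appear in [11] and in the theory of Bayesian dialogues [10, 1]. Collina, Goel, Gupta, and Roth [6] obtain approximate agreement without a prior, efficiently and for arbitrary data. Their forecasts are calibrated given the latest message, but need not approach conditional expectations given the private signal and all messages. A fixed number of rounds is fitted one round at a time in [16]. Giving earlier stages precedence over later ones follows the finite injury method of recursion theory [9].

Section 2 describes the model, and Section 3 illustrates the difficulty. Section 4 proves the main result and gives conditions under which the limit is the full information equilibrium. Section 5 contains the impossibility results, and Section 6 mentions some open questions.

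## 2. THE MODEL

**2.1. Definitions.** There are $N$ traders. In period $t$, trader $i$ receives a *signal* $s^i_t\in S^i$. A further shock $s^0_t\in S^0$ is observed by no one, and we write $s_t=(s^0_t,\dots,s^N_t)\in S$. At the end of the period all traders observe a *state* $\sigma_t\in\Sigma$. Prices lie in a set $\Delta$. All of these sets are Borel subsets of complete separable metric spaces.

Let $x_t=(s_t,\sigma_t)$, let $X=(S\times\Sigma)^{\mathbb Z}$, and let $\theta$ be the shift, $(\theta x)_t=x_{t+1}$. The distribution $\pi$ of $x$ is stationary. Let $b_k(x)$ be the total variation norm of the difference between the conditional law of $(x_t)_{t\ge k}$ given $(x_t)_{t\le0}$ and its unconditional law. We assume throughout that $\pi$ is *absolutely regular*, that is, $Eb_k\to0$. No rate is required. This condition implies ergodicity. It holds for independent draws, and for functions of the current state of a stationary aperiodic Harris recurrent Markov chain [3].

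Trader $i$ must forecast $g^i(\sigma_t,p_{t+1})$, where $p_{t+1}$ is next period's price. Here $g^i:\Sigma\times\Delta\to\Phi^i$ is Borel, and $\Phi^i$ is a compact convex subset of the unit ball of a separable Hilbert space. Expectations $e=(e^i)_i\in\Phi=\prod_i\Phi^i$ produce the market clearing price $w(s_t,e)$, where $w:S\times\Phi\to\Delta$ is Borel. A *stochastic environment* is a triple $(\pi,w,(g^i)_i)$. Trader $i$ knows $g^i$, but he does not know $\pi$ or $w$.

**2.2. Axiom D.** There are numbers $\beta<1$ and $\beta_{ij}\ge0$, with $\sum_j\beta_{ij}\le\beta$ for each $i$, such that for all $i,\sigma,s,e,e'$,

$$\|g^i(\sigma,w(s,e))-g^i(\sigma,w(s,e'))\|\le\sum_j\beta_{ij}\|e^j-e'^j\|.$$

**2.3. Remarks.** Axiom D restricts only the feedback through *future* prices. It places no restriction on inference from current and past prices. There are two principal cases.

In an *exchange environment*, $\Sigma$ is compact and $s^i$ includes an endowment $\omega^i\in R^M_{++}$. Trader $i$ has a continuous utility function $v^i:R^M_+\times\Sigma\to R$, strictly increasing and strictly concave in consumption. The set $\Delta$ is the strictly positive price simplex, and $w$ is any Borel selection of Walrasian prices for the expected utilities. The set $\Phi^i$ consists of the probability measures on $\Sigma$, embedded in $\ell^2$ by $\phi\mapsto(2^{-k}\int c_k\,d\phi)_{k\ge1}$, where $(c_k)$ is dense in the unit ball of $C(\Sigma)$. We let $g^i(\sigma,p)$ be the point mass at $\sigma$, so that conditional expectations of $g^i$ are conditional distributions of $\sigma$. *Every exchange environment satisfies Axiom D, with $\beta=0$.* The environments of [12] are those with finite $S\times\Sigma$ and independent draws.

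In an *asset market*, $\sigma_t\in[0,1]$ is the dividend of a long-lived asset and $s^0_t\in[-1,1]$ is its supply. Trader $i$ forecasts $\sigma_t+p_{t+1}$ and demands $\lambda_i(e^i-Rp_t)$, where $R>1$, $\lambda_i>0$, and $\sum_i\lambda_i=1$. Thus $w=(\sum_i\lambda_ie^i-s^0)/R$. With $c=2/(R-1)$ we may take $\Delta=[-c,c]$ and, before a change of units, $\Phi^i=[-c-1,c+1]$. Axiom D holds with $\beta=1/R$.

**2.4. The Adjustment Process.** Fix an opening price $p_0\in\Delta$, and put $p_{0t}=p_0$. At stage $a\ge0$ of period $t$, traders have seen the quotations $p_{1t},\dots,p_{at}$. They form expectations of $g^i(\sigma_t,p_{a,t+1})$, and $w$ determines the next quotation $p_{a+1,t}$. Trades are made only at the last quotation of the period. Trader $i$'s *stage $a$ record* is

$$(s^i_{t-k},\ \sigma_{t-k-1},\ p_{1,t-k},\dots,p_{a,t-k})_{k\ge0}.$$

A *stage $a$ rule* is a Borel map $r^i_a$ from such records to $\Phi^i$ which involves only finitely many lags $k$. A *plan of length* $A\le\infty$ specifies $r^i_a$ for each $i$ and each $a<A$.

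A plan determines the date 0 prices $f_a$, records $h^i_a$, and expectations $e_a=(e^i_a)_i$ as functions on $X$. They are defined by $f_0=p_0$ and

$$h^i_a=(s^i_{-k},\sigma_{-k-1},f_1\circ\theta^{-k},\dots,f_a\circ\theta^{-k})_{k\ge0},\qquad e^i_a=r^i_a(h^i_a),\qquad f_{a+1}=w(s_0,e_a).$$

The variable to be forecast at stage $a$, and its *rational expectation*, are

$$y^i_a=g^i(\sigma_0,f_a\circ\theta),\qquad \phi^i_a=E[y^i_a\mid h^i_a].$$

Under a plan of finite length $A$, trades are based on $e^i_{A-1}$. A trader who knew the environment and the plan, and who also conditioned on the final price, would expect $\phi^i_A$.

**2.5. Definition.** A pair $(f_*,e_*)$ is a *limit equilibrium* of an infinite plan if

(i) $e^i_a\to e^i_*$ in $L^2(\pi)$ for each $i$;

(ii) $f_*$ is a function of the quotations $(f_a)_{a\ge1}$ and clears the market given $e_*$; and

(iii) $e^i_*=E[g^i(\sigma_0,f_*\circ\theta)\mid h^i_a,\ a\ge0]$ for each $i$.

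In (ii), market clearing means that $f_*=w(s_0,e_*)$ or, in an exchange environment, that $f_*$ is some Walrasian price for the expectations $e_*$.

**2.6. Remarks.** This definition involves no approximation. Each trader's expectation is correct given everything he observes, including current and past equilibrium prices. As in [11, 12], traders remember the preliminary quotations. Equilibria in which they condition on the final price alone need not exist.

The plans constructed below depend on the sample. In the norm $\|\cdot\|_2$ of $L^2(\pi)$, and in conditional expectations such as $\phi^i_a$, the plan is held fixed. Thus a plan is judged by the stationary law of motion which it generates. Proposition 4.3(e) and Section 4.8 relate this criterion to the errors made along the sample path.

## 3. AN EXAMPLE

There are two goods and two traders, draws are independent, and $\Sigma=\{0,1\}$. An expectation is identified with the probability $q$ that $\sigma=1$. Trader 1 has utility $\ln c_1+\ln c_2$ in both states, and a random endowment $(\omega_1,\omega_2)$. Trader 2 has endowment $(1,1)$ and utility $(1+\sigma)\ln c_1+(2-\sigma)\ln c_2$. All equilibria are interior, so the behavior of the logarithm at zero is immaterial. If trader 2 holds the expectation $q$, the unique equilibrium price of good 1 is

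$$p=\frac{\omega_2+2(1+q)/3}{\omega_1+\omega_2+2}=u_0+u_1q.$$

The coefficients $(u_0,u_1)$ correspond one to one with trader 1's endowment, and range over the triangle $0<u_1<u_0<1-2u_1$.

Suppose that trader 2 has no private information. Let $\sigma=1$ with probability $\bar q\in(1/3,2/3)$, let $W\in[0,1]$ be independent of $\sigma$, and let

$$u_0=\tfrac25+\tfrac1{20}(W-\sigma\bar q),\qquad u_1=\tfrac1{10}+\tfrac1{20}\sigma.\tag{1}$$

Given $q$, observing the first quotation is equivalent to observing

$$z=W+\sigma(q-\bar q).\tag{2}$$

If trader 2's initial expectation is exactly correct, the price is pure noise. But if $W$ is concentrated on a sufficiently thin Cantor set, almost every error $q-\bar q$, however small, makes the price reveal $\sigma$. The smaller the error, the more finely the trader must know the Cantor set in order to read the price. By continually improving his estimate of $\bar q$, he may keep making his knowledge of prices obsolete. Proposition 5.3 makes this precise.

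Suppose instead that he changes $q$ only when it differs from the observed frequency by more than $\varepsilon$. Then he changes it finitely often, and afterward the first quotation is an ordinary regressor. His stage 1 rule, treated in the same way, also settles down, and so does each later rule. Each rule may be left with an error as large as $\varepsilon$. However, rules for later stages are fitted to larger samples and can use all earlier quotations. The next section shows that their errors tend to zero, and that the revisions at all stages together are finite in number.

## 4. THE MAIN RESULT

**4.1. Inertial Procedures.** A *question* for trader $i$ asks whether his stage $a$ record lies in a given Borel set, for some $a$. It is *available* at that stage and all later ones. An *inertial procedure* is specified by a *tolerance* $\varepsilon^i>0$ and a sequence of questions, the $k$th of which involves only lags less than $k$. The procedure is *complete* if, for each $a$, the questions available at stage $a$ generate the Borel sets of stage $a$ records.

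*Epoch* $n=0,1,\dots$ consists of the periods $4^n\le t<4^{n+1}$. A single plan, of length $A_n$, is in force throughout epoch $n$. Initially $A_0=1$ and the rules are arbitrary constants. Let $I_n=\{4^n+n,\dots,4^{n+1}-2\}$.

At the end of epoch $n$, trader $i$ makes the following calculation for each $a\le A_n$. Those of his first $n$ questions which are available at stage $a$ divide his stage $a$ records into at most $2^n$ *cells*. Let $\hat\pi(C)$ be the fraction of periods $t\in I_n$ in which his record fell in the cell $C$. His *estimate* $\hat r^i_{an}(C)$ is the average of $g^i(\sigma_t,p_{a,t+1})$ over those periods, or a fixed element of $\Phi^i$ if there are none. For $a<A_n$ his current rule is constant on each cell, and he *rejects* it if

$$D^i_{an}=\Big(\sum_C\hat\pi(C)\,\|r^i_a(C)-\hat r^i_{an}(C)\|^2\Big)^{1/2}>\varepsilon^i.$$

The next plan is formed as follows.

(i) A trader who rejects some rule replaces the earliest rule he rejects by its estimate, and drops his rules for later stages.

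(ii) A trader who rejects no rule keeps all his rules, and adds his estimate for stage $A_n$ as a new rule.

(iii) The adjustment process stops as soon as some trader has no further rule. Rules which are not reached are dropped.

Thus $A_{n+1}=A_n+1$ if no one rejects, and $A_{n+1}=a+1$ if $a$ is the earliest stage at which anyone rejects.

**4.2. Remarks.** A complete procedure is obtained by taking countable generating families of Borel sets in $S^i$, $\Sigma$, and $\Delta$, and asking about each coordinate of the record and each such set in a suitable order. This construction does not depend on $\pi$ or $w$. No trader observes another's signals, rules, or tests. He sees only his own record and the number of quotations. There are at most $1+\log_4t$ quotations in period $t$.

**4.3. PROPOSITION.** *Let the environment be stationary and absolutely regular and satisfy Axiom D, and let each trader use an inertial procedure. Then for almost every sample:*

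(a) *Only finitely many rejections occur. Hence, from some epoch on, the plans in force are successively longer initial segments of a single infinite plan.*

(b) *For this plan and each $i$, $e^i_a$ converges in $L^2(\pi)$ to a limit $e^i_*$ as $a\to\infty$.*

*Put $y^i_*=g^i(\sigma_0,w(s_1,e_*\circ\theta))$. For each trader $i$ whose procedure is complete, whether or not the other procedures are complete:*

(c) *$\|e^i_a-\phi^i_a\|_2\le\varepsilon^i$ at every stage $a$.*

(d) *$e^i_*=E[y^i_*\mid h^i_a,\ a\ge0]$, and $\|e^i_{A_n-1}-\phi^i_{A_n}\|_2\to0$.*

(e) *The average over epoch $n$ of the squared distance between the expectation on which he trades and the realized value $g^i(\sigma_t,p_{t+1})$, where $p_{t+1}$ is the next trading price, converges to $\|y^i_*-e^i_*\|_2^2$.*

The proof uses a law of large numbers for statistics which depend on earlier data. An *$n$-statistic* is a Borel function $Z=(Z_k)_k$ of $(x_{-n(n+2)},\dots,x_1)$ with at most $2^{n+1}$ components, each valued in a separable Hilbert space, such that $|Z|_1=\sum_k\|Z_k\|\le4$.

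**4.4. LEMMA.** *Suppose that, for each $n$, at most $N(n+3)$ $n$-statistics are selected measurably from the history before epoch $n$. Then, almost surely, the maximum over the selected statistics of*

$$\Big|\frac1{\#I_n}\sum_{t\in I_n}Z(\theta^tx)-\int Z\,d\pi\Big|_1$$

*converges to zero.*

*Proof.* Let $\mathcal F_t$ be generated by $(x_\tau)_{\tau\le t}$, and put $\ell=n(n+3)$. We may omit from $I_n$ the periods with $t-\ell<4^n$, since this changes the average by $O(\ell4^{-n})$. For large $n$ at least $4^n$ periods remain, and in each of them the selection is $\mathcal F_{t-\ell}$-measurable. Let

$$U_t=Z(\theta^tx)-E[Z(\theta^tx)\mid\mathcal F_{t-\ell}].$$

In the Hilbert norm of the direct sum, $E\|U_t\|^2\le16$. Since $U_t$ is $\mathcal F_{t+1}$-measurable, $U_t$ and $U_\tau$ are orthogonal when $|t-\tau|>\ell$. By the Cauchy–Schwarz inequality, their average $\bar U$ satisfies

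$$E|\bar U|_1^2\le2^{n+1}\cdot16(2\ell+1)4^{-n}.$$

This bound remains summable after multiplication by $N(n+3)$. Hence the maximum of $|\bar U|_1$ over the selected statistics converges to zero a.s.

Next, given the selection, $Z(\theta^tx)$ involves only dates at least $n$ periods after $t-\ell$. Therefore

$$\Big|E[Z(\theta^tx)\mid\mathcal F_{t-\ell}]-\int Z\,d\pi\Big|_1\le4b_n(\theta^{t-\ell}x).$$

For fixed $k\le n$ we have $b_n\le b_k$, so the average of the right side is at most $4^{1-n}\sum_{0\le t<4^{n+1}}b_k(\theta^tx)$. By the ergodic theorem this converges a.s. to $16Eb_k$. Now let $k\to\infty$. ∎

**4.5. Proof of Proposition 4.3.** We will use the following consequence of 4.1(i)–(iii).

(∗) If a stage $a$ rule was adopted at the end of epoch $m$ and has remained in force through epoch $n>m$, then $A_m\ge a$, and no rule for a stage before $a$ was rejected at the end of any of the epochs $m,\dots,n-1$.

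*Step 1: Accuracy of the estimates.* We first check that, in every period $t$ of epoch $n$, the actual quotations are $p_{at}=f_a(\theta^tx)$ for $a\le A_n$, where $f_a$ is determined by the plan then in force. A stage $a$ rule adopted at the end of epoch $m$ looks back at most $m$ periods, so it uses only data from epoch $m$ or later. By (∗), the quotations it uses were produced by the same earlier-stage rules which are now in force. The assertion follows by induction on $t$ and, within a period, on $a$.

For the plan of epoch $n$ and $a\le A_n$, let $\mathcal G^i_{an}$ be the finite field on $X$ generated by the events $\{h^i_a\in C\}$, where $C$ is a cell. Put

$$\psi^i_{an}=E[y^i_a\mid\mathcal G^i_{an}].$$

Since $A_n\le n+1$, the functions $1_C(h^i_a)$ and $1_C(h^i_a)y^i_a$, as $C$ varies, form an $n$-statistic. Denote their integrals by $\pi(C)$ and $m(C)$. Their sample averages are $\hat\pi(C)$ and $\hat m(C)=\hat\pi(C)\hat r^i_{an}(C)$. By Lemma 4.4, almost surely

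$$\delta_n=\max_{i,\ a\le A_n}\sum_C\big(|\hat\pi(C)-\pi(C)|+\|\hat m(C)-m(C)\|\big)\to0.$$

We apply the lemma also to the $N$ statistics $\|y^i_{A_n}-e^i_{A_n-1}\|^2$, and fix a sample for which its conclusion holds. The rest of the argument concerns this sample.

If $\pi(C)>0$, then

$$\pi(C)\Big\|\hat r^i_{an}(C)-\frac{m(C)}{\pi(C)}\Big\|\le|\hat\pi(C)-\pi(C)|+\|\hat m(C)-m(C)\|.$$

Since $\Phi^i$ has diameter at most 2, it follows that $\|\hat r^i_{an}(h^i_a)-\psi^i_{an}\|_2^2\le2\delta_n$. Also, $(D^i_{an})^2$ differs from $\|r^i_a(h^i_a)-\hat r^i_{an}(h^i_a)\|_2^2$ by at most $4\delta_n$. Putting $\eta_n=4\sqrt{\delta_n}$, we have $\eta_n\to0$ and

$$\|\hat r^i_{an}(h^i_a)-\psi^i_{an}\|_2\le\eta_n,\qquad \big|D^i_{an}-\|r^i_a(h^i_a)-\psi^i_{an}\|_2\big|\le\eta_n.\tag{3}$$

The first inequality holds for $a\le A_n$ and the second for $a<A_n$.

*Step 2: Each stage settles.* Let $n_a$ be the first epoch $n$ such that $A_n\ge a$ and no rule for a stage before $a$ is rejected at the end of epoch $n$ or of any later epoch. We show by induction that $n_a$ is finite. Clearly $n_0=0$.

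Suppose that $n_a$ is finite. From epoch $n_a$ on, the functions $h^i_a$ and $y^i_a$ do not change. Hence $(\psi^i_{an})_{n\ge n_a}$ is a bounded martingale, and it converges in $L^2$ to some $\psi^i_a$. For $n>n_a$ we have $A_n\ge a+1$, and trader $i$'s stage $a$ rule is replaced exactly when he rejects it. If two consecutive such rejections occur at the ends of epochs $n<n'$, then (3) gives

$$\varepsilon^i<D^i_{an'}\le\eta_n+\|\psi^i_{an}-\psi^i_{an'}\|_2+\eta_{n'}.$$

This is impossible for large $n$. Hence $n_{a+1}$ is finite.

Each stage therefore has final rules, and these form an infinite plan. From now on $h^i_a$, $e^i_a$, $y^i_a$, and $\mathcal G^i_{an}$ refer to this plan. For $n\ge n_a$, the objects $h^i_a$, $y^i_a$, and $\mathcal G^i_{an}$ agree with those of the plan of epoch $n$. A final rule passes all sufficiently late tests, so (3) gives

$$\|e^i_a-\psi^i_a\|_2\le\varepsilon^i.$$

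If trader $i$'s procedure is complete, then $\psi^i_a=\phi^i_a$. This proves (c).

*Step 3: Convergence across stages.* The fields $\mathcal G^i_{an}$ increase in both $a$ and $n$. Let $\mathcal G^i$ be the $\sigma$-field they generate. For Borel functions $e,e':X\to\Phi$, identified when equal a.e., put

$$|e-e'|=\max_j\|e^j-e'^j\|_2,\qquad Y^i(e)=g^i(\sigma_0,w(s_1,e\circ\theta)).$$

Axiom D and stationarity give $\|Y^i(e)-Y^i(e')\|_2\le\beta|e-e'|$. Hence the map $e\mapsto(E[Y^i(e)\mid\mathcal G^i])_i$ is a contraction of a complete metric space. Let $e_*$ be its fixed point, and let $y^i_*=Y^i(e_*)$. Note that $y^i_a=Y^i(e_{a-1})$ for $a\ge1$.

For $a\ge1$ define

$$\rho_a=\max_i\|E[y^i_*\mid\mathcal G^i_{a,a-1}]-e^i_*\|_2+\sup_{n\ge a-1}\eta_n,\qquad \kappa_a=\beta|e_{a-1}-e_*|+\rho_a.$$

The fields $\mathcal G^i_{a,a-1}$ increase to $\mathcal G^i$, so $\rho_a\to0$ by the martingale convergence theorem. If $n\ge n_a$, then $n\ge a-1$, so $\mathcal G^i_{a,a-1}\subset\mathcal G^i_{an}\subset\mathcal G^i$. Since conditional expectations are orthogonal projections,

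$$\|\psi^i_{an}-e^i_*\|_2+\eta_n\le\|y^i_a-y^i_*\|_2+\|E[y^i_*\mid\mathcal G^i_{an}]-e^i_*\|_2+\eta_n\le\kappa_a.\tag{4}$$

Let $r$ be any stage $a$ rule of trader $i$ which is in force in an epoch $n\ge n_a$. By (∗) and the minimality of $n_a$, it was adopted at the end of an epoch $m\ge n_a$. By (3) and (4), applied to $m$,

$$\|r(h^i_a)-e^i_*\|_2\le\kappa_a.\tag{5}$$

In particular this holds for the final rules, so

$$|e_a-e_*|\le\beta|e_{a-1}-e_*|+\rho_a.$$

Since $\beta<1$, it follows that $|e_a-e_*|\to0$ and $\kappa_a\to0$. This proves (b).

*Step 4: Rejections cease.* By (3), (4), and (5), every stage $a$ test made at the end of an epoch $n\ge n_a$ satisfies $D^i_{an}\le2\kappa_a$. Choose $a_0\ge1$ such that $2\kappa_a\le\min_i\varepsilon^i$ for all $a\ge a_0$.

Suppose that some rejection occurs at the end of epoch $n_{a_0}$ or later. Among all such rejections choose one whose stage $a$ is least, and let $n$ be its epoch. Then $a\ge a_0$ and $A_n>a$. No rule for a stage before $a$ is rejected from epoch $n$ on, so $n\ge n_a$. But then $D^i_{an}\le\varepsilon^i$ for every $i$, which is a contradiction. This proves (a).

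*Step 5: Rationality.* If trader $i$'s procedure is complete, the $\sigma$-fields generated by $h^i_a$ increase to $\mathcal G^i$. This gives the first assertion of (d), and also

$$\|\phi^i_a-e^i_*\|_2\le\|y^i_a-y^i_*\|_2+\|E[y^i_*\mid h^i_a]-e^i_*\|_2\to0.$$

Since $A_n\to\infty$, the second assertion follows from (b). Finally, by Step 1, the average in (e) differs by $o(1)$ from $\|y^i_{A_n}-e^i_{A_n-1}\|_2^2$, which converges to $\|y^i_*-e^i_*\|_2^2$. ∎

**4.6. COROLLARY.** *Under the hypotheses of Proposition 4.3, suppose that all procedures are complete. Suppose also that $w(s,\cdot)$ is continuous for each $s$, or that the environment is an exchange environment. Then almost surely the infinite plan has a limit equilibrium $(f_*,e_*)$. In the first case $f_a\to f_*$ in $\pi$-probability. In the second case the distance from $f_a$ to the set of Walrasian prices for $e_*$ converges to zero in $\pi$-probability.*

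*Proof.* In the first case put $f_*=w(s_0,e_*)$. Then $f_a\to f_*$ in probability, so $f_*$ is a.e. a function of the quotations, and 4.3(d) gives 2.5(iii).

In the second case, take a subsequence along which $e_a\to e_*$ a.e., and fix a point $x$ of convergence. The expected utilities at $x$ converge uniformly on compact sets. Let $p$ be a cluster point, in the closed simplex, of the corresponding prices $f_{a+1}(x)$. Pass to a further subsequence along which the prices converge to $p$ and the equilibrium allocations converge.

Each limiting bundle is optimal at $p$ for the limiting utility. Otherwise, since $p\omega^i>0$, some better bundle would cost strictly less than $p\omega^i$, and it would be affordable and better for large $a$. Strict monotonicity now implies that $p\in\Delta$, so $p$ is Walrasian for $e_*(x)$.

Let $f_*(x)$ be the lexicographically greatest such cluster point. This is a Borel function of the quotations. Since $g^i$ does not depend on the price, 4.3(d) gives 2.5(iii). The last assertion follows because the argument can be started within any given subsequence. ∎

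In an important class of environments, a small amount of noise in the estimates removes the dependence of the limit on the sample. Suppose that each $\Phi^i$ is finite dimensional. Say that traders *tremble* if, whenever one of them adopts an estimate $\hat r$ at the end of epoch $n$, he uses instead $\hat r(C)+(U_C-\hat r(C))/(n+2)$. Here the $U_C$ are fresh independent random variables, uniform on $\Phi^i$. Say that $w$ is *responsive* if, for each $i$ and any expectations of the others, each price results from a set of $e^i$ of uniform measure zero. The asset market is responsive. Let $\mathcal J$ be the pooled information generated by $(s^1_t,\dots,s^N_t,\sigma_{t-1})_{t\le0}$.

**4.7. COROLLARY.** *Under the hypotheses of Proposition 4.3, suppose that each $\Phi^i$ is finite dimensional, that $w$ is responsive and does not depend on $s$, and that all traders use complete procedures and tremble. Then the conclusions of Proposition 4.3 hold, and almost surely $e_*$ is the unique solution of the full information equations*

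$$e^i=E[g^i(\sigma_0,w(e\circ\theta))\mid\mathcal J],\qquad i=1,\dots,N.$$

*Proof.* Conditional on the trembles, the proof of Proposition 4.3 applies with $\eta_n$ increased by $2/(n+2)$.

Consider an epoch which ends without a rejection, so that every trader adds a rule. Two distinct $N$-tuples of cells differ in the cell of some trader. By responsiveness, the new rules assign them the same price with probability zero. There are only countably many such comparisons. Hence, almost surely, for all large $a$ the quotation $f_{a+1}$ reveals each trader's answers to those of his first $a-1$ questions which are available at stage 0. By completeness, $\mathcal J\subset\mathcal G^i$.

Conversely, every record is $\mathcal J$-measurable, because $w$ does not depend on $s$. Thus $\mathcal G^i=\mathcal J$, and Step 3 identifies $e_*$. ∎

**4.8. Remarks.** The last argument is related to Radner's theorem on generic revelation [15]. It excludes endowment and supply risk, but it requires no genericity of $\pi$ and no bound on the dimension of the signals.

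To compare Proposition 4.3 with [12], consider an exchange environment with independent draws, and let all traders ask only about current signals and current quotations. Then each $f_a$ is a function of $s_0$, and the past is irrelevant to the conditional distribution of $\sigma_0$. Completeness was used only to identify conditional expectations, so in this case it suffices that trader $i$'s questions generate his current observations.

Moreover, the plan in force is then independent of the current draw. Hence $\phi^i_a$ is the true conditional distribution of the current state given trader $i$'s current observations and the entire past of the economy. The norms in (c) and (d) are his actual root mean square errors, conditional on that past, in every sufficiently late period. If $S$ is finite, (d) gives convergence at every signal of positive probability, with no continuity assumption on $w$.

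## 5. THE LIMITS OF LEARNING

This section shows that the two qualifications mentioned in the Introduction are unavoidable. Both results use the preferences of Section 3 and independent draws. Estimates may depend on those preferences, on the past signals of all traders, and on a randomizing variable $\xi$ independent of the data. Past quotations are functions of these variables, so any behavior at later stages is covered.

Jordan's criterion [12, Sect. 2.7] requires each estimate to converge to the expectation which would be held if all earlier stages had been exactly rational. Fix trader 1's endowment, and give both traders private signals. The ideal first quotation then reveals exactly $P(\sigma=1\mid s^2)$, so trader 1's ideal stage 1 expectation is

$$\chi(s)=P\big(\sigma=1\mid s^1,\ P(\sigma=1\mid s^2)\big).$$

**5.1. PROPOSITION.** *Let $S^1=\{0,1\}$ and $S^2=\{0,1\}\times\{-1,1\}^{\mathbb N}$. There are no Borel estimates $e_t=e_t(\xi,x_1,\dots,x_{t-1},s_t)\in[0,1]$ such that $E|e_t-\chi(s_t)|\to0$ under independent draws from every distribution on $S^1\times S^2\times\Sigma$.*

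*Proof.* Suppose that there are. Write $s^2=(b,\zeta)$, where $b\in\{0,1\}$ and $\zeta_1,\zeta_2,\ldots\in\{-1,1\}$ are independent fair coins. For a Borel function $F:S^2\to[1/3,2/3]$, define an environment by

$$P(\sigma=1\mid s^2)=F(s^2),\qquad s^1=b+\sigma\pmod 2.$$

Call $F$ *balanced* if $F(0,\zeta)$ and $F(1,\zeta)$ have the same distribution. In that case $b$, and hence $s^1$, is independent of $(F,\sigma)$, so $\chi=F$. If instead $F(0,\cdot)$ and $F(1,\cdot)$ have disjoint finite ranges, then $F$ reveals $b$, so $\chi=\sigma$.

We construct balanced functions $F_k$, each depending on finitely many coordinates, beginning with $F_0=1/2$. Given $F_{k-1}$ and periods $t_1<\dots<t_{k-1}$, choose $\gamma_k>0$ smaller than $2^{-k}/6$, than $2^{-k}/(10t_j)$ for each $j<k$, and than every gap between distinct values of $F_{k-1}$. Choose a coordinate $\zeta_l$ not yet used, and put

$$F'_k=F_{k-1}+\gamma_kb\zeta_l.$$

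The ranges of $F'_k(0,\cdot)$ and $F'_k(1,\cdot)$ are disjoint. Hence there is a period $t_k$, later than those already chosen, such that under $F'_k$

$$E|e_{t_k}-\sigma_{t_k}|<1/10.\tag{6}$$

Now put $F_k=F'_k+\gamma_k(1-b)\zeta_m$, where $\zeta_m$ is a further unused coordinate. This function is balanced. Write the densities of the first $t_k$ observations with respect to the measure under which $\sigma$ is also an independent fair coin. The densities under $F_k$ and $F'_k$ differ by a finite sum, over nonempty sets $J\subset\{1,\dots,t_k\}$, of terms $G_J\prod_{t\in J}\zeta_{mt}$. Here $G_J$ is bounded and does not depend on $m$. For each $J$ the products are orthonormal as $m$ varies. By Bessel's inequality, the difference between the two expectations of $|e_{t_k}-\sigma_{t_k}|$ therefore tends to zero as $m\to\infty$. Choose $m$ so large that (6) holds under $F_k$.

The functions $F_k$ converge uniformly to a balanced function $F$ with values in $[1/3,2/3]$, and $|F-F_k|\le1/(10t_k)$. The laws of the first $t_k$ observations under $F$ and $F_k$ thus differ by at most $1/10$ on any event. Hence, under $F$, $E|e_{t_k}-\sigma_{t_k}|<1/5$ for every $k$. But $|\chi-\sigma|\ge1/3$ under $F$, so $E|e_{t_k}-\chi(s_{t_k})|>2/15$ for every $k$. This is a contradiction. ∎

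**5.2. Remarks.** Since $w$ is affine here, Proposition 5.1 shows that the theorem of [12] does not extend to infinite signal spaces even under its Lipschitz condition. One might still hope to make every stage asymptotically rational for the prices actually quoted. The next result excludes this. Its proof uses a randomly chosen distribution, a standard device for statistical lower bounds [7, Chap. 7].

Return to the case in which trader 2 is uninformed and trader 1's endowment is random. Let trader 2's stage 0 and stage 1 expectations be Borel functions

$$q_t=q_t(\xi,x_1,\dots,x_{t-1}),\qquad e_t=e_t(\xi,x_1,\dots,x_{t-1},p_{1t}),$$

with values in $[0,1]$, where $p_{1t}=u_{0t}+u_{1t}q_t$. His rational stage 1 expectation is

$$\phi_t=P(\sigma_t=1\mid\xi,x_1,\dots,x_{t-1},p_{1t}).$$

**5.3. PROPOSITION.** *Suppose that $T^{-1}\sum_{t\le T}E|q_t-P(\sigma=1)|\to0$ under independent draws from every joint distribution of trader 1's endowment and the state. Then for some such distribution*

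$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}E(e_t-\phi_t)^2\ge\frac29.$$

*Proof.* We use the environments (1), which are specified by $\bar q$ and the law $\mu$ of $W$. Put $d_t=q_t-\bar q$. By (2), given $\xi$ and the past, $p_{1t}$ is equivalent to $z_t=W_t+\sigma_td_t$.

*Choice of $\bar q$.* Consider the reference distribution in which $u_0$ is uniform on $[7/20,9/20]$, $\sigma$ is an independent fair coin, and $u_1$ is given by (1). Under independent draws from it, the law of each $q_t$ has at most countably many atoms. Choose $\bar q\in(1/3,2/3)$ which is not an atom for any $t$. Whenever $\mu$ has a density, the distribution (1) is absolutely continuous with respect to the reference distribution. Hence in that case

$$P(d_t=0)=0\quad\text{for all }t.\tag{7}$$

*Choice of $\mu$.* We will choose integers $n_r$, and positive numbers $\gamma_r$ with $\gamma_1=1/2$ and $\gamma_{r+1}\le\gamma_r/2$. A *node of level $r$* is a sequence $(j_1,\dots,j_r)$ with $1\le j_k\le n_k$. Attach to the nodes independent labels $c(j)$, uniform on $[0,1]$. Given the labels $c$, let $\mu_c$ be the law of

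$$W=\sum_{r\ge1}\gamma_r\,c(J_1,\dots,J_r),$$

where the indices $J_r$ are independent and uniform. Let $K_c\subset[0,1]$ be the compact set of all values of this sum. Let $\mu^r_c$ be the law of

$$\sum_{k<r}\gamma_k\,c(J_1,\dots,J_k)+\gamma_rU,$$

where $U$ is independent and uniform on $[0,1]$.

Write $\mathbf P$ for the experiment which first draws $c$ and then samples independently from the environment $\mu_c$. Define $\mathbf P^r$ in the same way from $\mu^r_c$. The law of the observations under $\mathbf P^r$ depends only on $\gamma_1,\dots,\gamma_r$ and $n_1,\dots,n_{r-1}$.

Given these numbers, the hypothesis and bounded convergence provide $T_r\ge r$ such that

$$\frac1{T_r}\sum_{t\le T_r}\mathbf E^r|d_t|\le\frac{\gamma_r}r.\tag{8}$$

Put $n_r=rT_r^2$. Using (7), choose $\gamma_{r+1}\le\gamma_r/2$ so small that $\tau=2\gamma_{r+1}$ satisfies

$$\frac{T_r\tau}{\gamma_r}\le\frac1r,\qquad \frac{2n_1\cdots n_r\tau}{\gamma_r}\le\frac1r,\qquad \mathbf P^r(|d_t|\le\tau)\le\frac1r\quad(t\le T_r).\tag{9}$$

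This completes the recursion. The terms of $W$ beyond level $r$ sum to at most $\tau$.

Under $\mathbf P$, the level $r$ nodes drawn in the first $T_r$ periods are distinct with probability at least $1-1/r$. On that event, condition on all indices and on all labels except those of level $r$. The variables $W_1,\dots,W_{T_r}$ are then independent and uniform on intervals of length $\gamma_r$. These are the intervals which $\mathbf P^r$ prescribes for the same indices and labels of lower levels, each shifted by at most $\tau$. By (9), we obtain:

(∗∗) The laws of $(\xi,x_1,\dots,x_{T_r})$ under $\mathbf P$ and $\mathbf P^r$ differ by at most $2/r$ on any event.

*The trader cannot read the price.* Under $\mathbf P^r$, given $c$, $\xi$, and the past, the laws of $z_t$ for $\sigma_t=0$ and $\sigma_t=1$ differ by at most $|d_t|/\gamma_r$ on any event. For every $e\in[0,1]$,

$$(1-\bar q)e^2+\bar q(1-e)^2\ge\bar q(1-\bar q).$$

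Hence the conditional expectation of $(\sigma_t-e_t)^2$ is at least $\bar q(1-\bar q)-|d_t|/\gamma_r$. By (8) and (∗∗),

$$\frac1{T_r}\sum_{t\le T_r}\mathbf E(\sigma_t-e_t)^2\ge\bar q(1-\bar q)-\frac3r.\tag{10}$$

*The price nearly reveals the state.* An observer who knows $c$ can predict $\sigma_t=0$ when $z_t\in K_c$, and $\sigma_t=1$ otherwise. He errs only if $W_t+d_t\in K_c$.

Fix $t\le T_r$. For a node $j$ of level $r$, let $V(j)=\sum_{k\le r}\gamma_kc(j_1,\dots,j_k)$, and let $j^t$ be the level $r$ node drawn in period $t$. If $W_t+d_t\in K_c$, then

$$|V(j^t)+d_t-V(j)|\le\tau\quad\text{for some node }j\text{ of level }r.$$

The case $j=j^t$ has probability at most $3/r$, by (9) and (∗∗). The probability that $j^t$ was drawn before period $t$ is at most $1/r$. If it was not, condition on $\xi$, the states, the indices, and all labels except $c(j^t)$. This fixes $d_t$ and each $V(j)$ with $j\ne j^t$, while $V(j^t)$ is uniform on an interval of length $\gamma_r$. By (9), the cases $j\ne j^t$ then have total probability at most $1/r$. Hence

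$$\mathbf P(W_t+d_t\in K_c)\le5/r.\tag{11}$$

*Conclusion.* In the environment $\mu_c$, the conditional expectation $\phi_t$ has no larger mean square error than the observer's prediction. Thus

$$E_c(e_t-\phi_t)^2=E_c(\sigma_t-e_t)^2-E_c(\sigma_t-\phi_t)^2\ge E_c(\sigma_t-e_t)^2-P_c(W_t+d_t\in K_c).$$

Let $M_r(c)$ be the average of the last expression over $t\le T_r$. It is a Borel function of $c$, bounded by 1. By (10) and (11), its mean is at least $\bar q(1-\bar q)-8/r$. Fatou's lemma, applied to $1-M_r$, shows that $\limsup_rM_r(c)$ has mean at least $\bar q(1-\bar q)>2/9$. Any $c$ for which this upper limit is at least $2/9$ gives the required distribution. ∎

**5.4. Remarks.** By Section 4.8, for each $\varepsilon>0$ a single scheme eventually keeps the errors at all stages within $\varepsilon$ in every environment considered in Proposition 5.3. It also drives the error at the trading stage to zero. If the stage 0 error is instead required to vanish in every environment, then in some environment the average squared error at stage 1 has upper limit at least $2/9$. For comparison, the constant forecast $1/2$ never has squared error above $1/4$.

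## 6. CONCLUDING REMARKS

Jordan suggested that the recursive structure of the adjustment process might be the only essential feature of his model. Proposition 4.3 largely confirms this for the expectations on which trades are made, provided that recursion is combined with inertia. When future prices need not be forecast, its proof uses nothing about the market except measurability. Section 5 shows that the same generality is unattainable if every preliminary quotation must also reflect exactly rational expectations.

Several questions remain. We have no bound on the date of the last rejection. We do not know whether absolute regularity can be weakened to ergodicity, or whether the common calendar can be dispensed with. Finally, traders here take prices as given and follow their procedures. It is open whether a comparable result holds when they choose preliminary bids in order to influence what others learn.
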